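# Limits to the Improvement of Large Dimensional SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of the optimally tuned linear support vector machine (SVM) on two-class spiked Gaussian mixtures, with its exact constant. The class sizes $n_k$ and the dimension $p$ first grow with $n_k/p\to\alpha_k$, and the squared class separation $\Delta$ then tends to infinity. Some hyperplane has error at most $e^{-\Delta/2}$, but the worst-case error of the tuned SVM is asymptotic to $1/(4e^2\min(\alpha_1,\alpha_2)\Delta)$. The untuned hard-margin SVM attains this value.

For equal covariances, we also find the exact worst-case gain from moving the threshold, changing the loss, or choosing the dual coefficients freely. With $\alpha=\alpha_1+\alpha_2$, the limit is $1/(e^3\alpha\Delta)$ for ridge-penalized convex nonincreasing losses, and $4/(e^3\alpha\Delta^2)$ for arbitrary nonnegative dual coefficients. On the same models, least squares has exponentially small error.

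## 1. Introduction

The error of an SVM trained on a Gaussian mixture can be computed when the number of samples is proportional to their dimension (Huang, 2017; Kammoun & Alouini, 2021; Loureiro et al., 2021). For spiked covariances, (Mai & Couillet) use such a computation to propose two improvements. They tune the margin parameter $\tau$, which trades bias against variance when a spike is neither aligned with the mean nor orthogonal to it. They also observe that unequal class sizes displace the hyperplane, and suggest that correcting this should help.

This article determines how far these improvements can go in the worst case. Throughout, $\alpha_1,\alpha_2$ are fixed, the dimension grows first, and the separation $\Delta$ grows afterwards. In this regime tuning $\tau$ gains nothing, even in the leading constant. For equal covariances, the worst-case error is asymptotic to $1/(2e^3M\Delta)$, where $M$ is

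- the *harmonic* mean of $\alpha_1,\alpha_2$ for the tuned SVM;
- their *geometric* mean if the threshold may be moved after training;
- their *arithmetic* mean if the offset is also left out of the training.

Other convex nonincreasing losses improve neither of the last two values. Arbitrary nonnegative dual coefficients gain one more power of $\Delta$, and no more. Every lower bound uses a single spike, and holds even if the parameter, loss or coefficients are chosen with knowledge of the sample and of the true distribution.

The closest earlier result is that of (Mai & Liao, 2019): for equal covariances, the tuned square loss is optimal among smooth ridge-penalized convex losses. We show that its advantage over all monotone losses can be that of an exponential over a polynomial. For fixed dimension, the inefficiency of logistic regression at large separation goes back to (Efron, 1975).

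The order $1/(\alpha\Delta)$ is that of the radius–margin bound (Vapnik, 1998; Hanneke & Kontorovich, 2026). Known lower bounds of this kind use specially constructed distributions and hold up to constants or logarithms (Grønlund et al., 2020). For Gaussian mixtures, exponential upper bounds are known when $p$ is much larger than $n$ (Chatterji & Long, 2021; Cao et al., 2021). Recent negative results concern interpolating classifiers (Buna et al., 2026) or spikes that diverge with $p$ (Nakayama, 2026). To our knowledge, neither the constants above nor the bounds over these whole families of classifiers have been published.

Three ideas are borrowed. High dimensional noise turns a hard margin into a squared hinge loss on the informative coordinates (Shamir, 2022). Margin maximization can prefer a large unreliable feature to a small reliable one, and non-monotone losses can prevent this (Nagarajan et al., 2021; Puli et al., 2023). Distribution tails govern the displacement of the hyperplane under class imbalance (Chaudhuri et al., 2023).

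Section 2 contains the proofs. They work directly with the dual coefficients and use no fixed-point equations. Section 3 states and discusses the theorems, and Section 4 concludes.

## 2. Technical Aspects

### 2.1. System Model

We use the model of (Mai & Couillet). Class $\mathcal C_k$, $k\in\{1,2\}$, contains $n_k$ independent observations $x_i\sim\mathcal N((-1)^k\mu,C_k)$ with labels $y_i=(-1)^k$, where

$$C_k=I_p+\sum_{d=1}^m l_{[k]d}^2\,v_dv_d^{\mathsf T}$$

and the $v_d$ are orthonormal. The noise level has been scaled to one. A *model* specifies $m$, the $l_{[k]d}$, the $v_d^{\mathsf T}\mu$ and $\|\mu\|$. These stay fixed as $p\to\infty$ with $n_k/p\to\alpha_k\in(0,\infty)$. Put $n=n_1+n_2$, $\alpha=\alpha_1+\alpha_2$ and $z_i=y_ix_i\sim\mathcal N(\mu,C_k)$.

Let $Q$ be the standard Gaussian tail function. The rule $\operatorname{sign}(\beta^{\mathsf T}x+\beta_0)$ has class errors

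$$E_k=Q(\kappa_k/s_k),\qquad \kappa_k=\mu^{\mathsf T}\beta+(-1)^k\beta_0,\qquad s_k^2=\beta^{\mathsf T}C_k\beta .$$

Its error is $E=(E_1+E_2)/2$, with $E=1/2$ if $\beta=0$. The *separation* $\Delta$ of the model is defined by

$$\sqrt\Delta=\max_{\beta\ne0}\frac{2\mu^{\mathsf T}\beta}{s_1+s_2}. \tag{1}$$

Some hyperplane thus has $E_1=E_2=Q(\sqrt\Delta)$. If $C_1=C_2=C$, then $\Delta=\mu^{\mathsf T}C^{-1}\mu$ and $Q(\sqrt\Delta)$ is the Bayes error.

Given the sample, we consider four families of pairs $(\beta,\beta_0)$. Below, $k(i)$ is the class of $i$, and $\ell_1,\ell_2:\mathbb R\to\mathbb R$ range over all convex nonincreasing functions.

- $\mathcal S$: the pair minimizes $\frac12\|\beta\|^2+\frac\tau n\sum_i(1-z_i^{\mathsf T}\beta-y_i\beta_0)_+$ for some $\tau>0$. For separable data and large $\tau$, this is the hard-margin SVM.
- $\mathcal B$: for some $\ell_1,\ell_2$ and some $b$, the pair $(\beta,b)$ minimizes $\frac12\|\beta\|^2+\sum_i\ell_{k(i)}(z_i^{\mathsf T}\beta+y_ib)$. The final offset $\beta_0$ is arbitrary.
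- $\mathcal L$: for some $\ell_1,\ell_2$, the vector $\beta$ minimizes $\frac12\|\beta\|^2+\sum_i\ell_{k(i)}(z_i^{\mathsf T}\beta)$. The offset is arbitrary.
- $\mathcal P$: $\beta=\sum_ic_iz_i$ with all $c_i\ge0$. The offset is arbitrary.

We have $\mathcal S\subset\mathcal B\subset\mathcal L\subset\mathcal P$. Indeed, $b$ can be absorbed into the losses, and in $\mathcal L$ optimality gives $\beta=\sum_ic_iz_i$ with $c_i\in-\partial\ell_{k(i)}(z_i^{\mathsf T}\beta)$. Hence $c_i\ge0$ and

$$(c_i-c_j)(z_i^{\mathsf T}\beta-z_j^{\mathsf T}\beta)\le0\qquad\text{for $i,j$ in the same class.} \tag{2}$$

In $\mathcal B$ we can also require $\sum_iy_ic_i=0$.

*Conventions.* For each fixed model with $\Delta$ large, all estimates hold on an event whose probability tends to one as $p\to\infty$. The symbols $o$, $O$, $\lesssim$, $\asymp$ and $\sim$ refer to $\Delta\to\infty$. They are uniform over models and classifiers, but may depend on $\alpha_1,\alpha_2$. Errors that vanish as $p\to\infty$ are absorbed into them.

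For a standard normal $g$, let $F(\gamma)=\mathbb E(g-\gamma)_+$ and $G(\gamma)=\mathbb E(g-\gamma)_+^2$. As $\gamma\to\infty$ with $x$ bounded,

$$Q\Big(\gamma+\frac x\gamma\Big)\sim e^{-x}Q(\gamma),\quad F(\gamma)\sim\frac{Q(\gamma)}\gamma,\quad G(\gamma)\sim\frac{2Q(\gamma)}{\gamma^2},\quad \frac{Q(\gamma)}{F(\gamma)}=\gamma+\frac{2+o(1)}\gamma. \tag{3}$$

We also use that $Q(x)e^{x^2/2}$ decreases, that $-Q'/Q$ increases, and that $Q/F$ increases from $0$ to $\infty$.

### 2.2. Technical Arguments

#### 2.2.1. Geometry of the Dual Coefficients

Let $V=\operatorname{span}(\mu,v_1,\dots,v_m)$. Write $z_i=\xi_i+w_i$, with $\xi_i\in V$ and $w_i$ standard Gaussian in $V^\perp$.

For $u\in\mathbb R^n$, put $\langle u\rangle=p^{-1}\sum_iu_i$, and let $\langle u\rangle_k$ be the same sum over $\mathcal C_k$. Products inside brackets are entrywise. Set $\|u\|_r=\langle|u|^r\rangle^{1/r}$, $|A|=\langle\mathbf 1_A\rangle$ and $q=20/19$. Norms without a subscript are Euclidean. With $u=pc$,

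$$\beta=t+W(u),\qquad t=\langle u\xi\rangle\in V,\qquad W(u)=\langle uw\rangle\in V^\perp .$$

For nonzero $t\in V$ and $i\in\mathcal C_k$, let $g_i(t)=(\mu-\xi_i)^{\mathsf T}t/\sqrt{t^{\mathsf T}C_kt}$. Since $V$ has fixed dimension, the uniform law of large numbers gives

$$\|g(t)\|_{20}\lesssim1,\qquad\langle(g(t)-\gamma)_+\rangle_k\to\alpha_kF(\gamma),\qquad\langle(g(t)-\gamma)_+^2\rangle_k\to\alpha_kG(\gamma),$$

uniformly in $t$ and $\gamma\ge0$. The operator norm bound for Gaussian matrices gives

$$\big\langle((z-\mu)^{\mathsf T}\beta)^2\big\rangle_k\lesssim s_k^2\qquad\text{for all }\beta. \tag{4}$$

We use the matrix deviation inequality (Liaw et al., 2017; Vershynin, 2018, Section 9.1). Let $\Gamma$ have $d$ rows and independent standard normal entries, let $T$ be a bounded set, and let $\omega$ be a standard Gaussian vector. With probability at least $1-2e^{-x^2}$, for an absolute constant $K$,

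$$\sup_{v\in T}\big|\|\Gamma v\|-\sqrt d\,\|v\|\big|\le K\Big(\mathbb E\sup_{v\in T}|\omega^{\mathsf T}v|+x\sup_{v\in T}\|v\|\Big). \tag{5}$$

**Lemma 1.** *Simultaneously for all $u,v\in\mathbb R^n$, with $\varepsilon_i=w_i^{\mathsf T}W(u)-u_i$,*

$$\big|\|W(u)\|-\|u\|_2\big|\lesssim\|u\|_q,\qquad\langle|v\varepsilon|\rangle\lesssim\|u\|_2\|v\|_q+\|u\|_q\|v\|_2 .$$

*Proof.* Apply (5) to the matrix with columns $w_i$, so that $d=p-\dim V$, and to $T=\{\|u\|_q\le1\}$. By Hölder's inequality, the expected supremum is $p\,\mathbb E\|\omega\|_{20}\lesssim p$. The radius of $T$ is $p^{1/q}$. Take $x=p^{1/20}$ and divide by $p$. Replacing $d$ by $p$ costs a term that vanishes as $p\to\infty$, and the first bound follows by homogeneity.

For the second, note that $\langle v\varepsilon\rangle=W(v)^{\mathsf T}W(u)-\langle uv\rangle$. Normalize $\|u\|_2=\|v\|_2=1$. The first bound for $u\pm v$ and polarization give $|\langle v\varepsilon\rangle|\lesssim\|u\|_q+\|v\|_q$. Finally replace $v_i$ by $|v_i|\operatorname{sign}\varepsilon_i$. ∎

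Take $u\ge0$ with $\langle u\rangle=1$, and put $N=\|u\|_2^2$. Interpolation gives $\|u\|_q\le N^{1/20}$, so

$$\|W(u)\|=\sqrt N+O(N^{1/20}),\qquad\langle u|g(t')|\rangle\lesssim N^{1/20}\quad\text{for all nonzero }t'\in V. \tag{6}$$

Let $\nu\in V$ attain the maximum in (1), scaled so that $s_1+s_2=2$. Then $\|\nu\|\le1$ and $\mu^{\mathsf T}\nu=\sqrt\Delta$. Therefore $\|t\|\ge\nu^{\mathsf T}t\ge\sqrt\Delta-O(N^{1/20})$, and $\|\beta\|^2\ge\Delta+N-O((\Delta+N)^{0.55})$. By homogeneity,

$$\|\beta\|^2\ge(1-o(1))\big(\Delta\langle u\rangle^2+\|u\|_2^2\big)\qquad\text{for all }u\ge0. \tag{7}$$

**Lemma 2.** *Suppose that $f\in\mathbb R^n$ satisfies $\langle|f|\mathbf 1_A\rangle\lesssim\Delta^{-1/2}|A|^{0.95}+\Delta^{-0.95}|A|^{1/2}$ for every set $A$. Then $A=\{i:|f_i|>\Delta^{-1/4}\}$ satisfies $\langle(1+|f|)\mathbf 1_A\rangle\lesssim\Delta^{-1.4}$.*

*Proof.* For this set the left side of the hypothesis is at least $\Delta^{-1/4}|A|$. Hence $|A|\lesssim\Delta^{-5}$ or $|A|\lesssim\Delta^{-1.4}$. Substitute back into the hypothesis. ∎

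#### 2.2.2. Hard-Margin SVM on an Arbitrary Model

By (7), the origin is outside the convex hull of the $z_i$. The hard-margin SVM therefore exists, both with a trained offset and with $\beta_0$ fixed at zero. We treat the two together.

Put $a=\langle u\rangle$ and $a_k=\langle u\rangle_k$. The optimality conditions give

$$\|\beta\|^2=a,\qquad u_i=(1-\xi_i^{\mathsf T}t-y_i\beta_0-\varepsilon_i)_+,$$

and $a_1=a_2$ when the offset is trained. By (7), $a\lesssim1/\Delta$ and $\|u\|_2^2\lesssim1/\Delta$. Thus $\|u\|_q\lesssim\Delta^{-0.95}$, and Lemma 2 applies to $\varepsilon$. Let $A$ be its exceptional set.

Fix a class and put $\bar s_k^2=t^{\mathsf T}C_kt$, so that $s_k^2=\bar s_k^2+O(1/\Delta)$. Averaging the margin constraints over the class and using (4) gives $\kappa_k\ge1-O(s_k)$. If $\bar s_k\le\Delta^{-0.1}$, then $E_k$ is smaller than any power of $1/\Delta$.

Suppose now that $\bar s_k>\Delta^{-0.1}$. Put $\gamma_k=(\kappa_k-1)/\bar s_k$, $g=g(t)$ and $\delta=\Delta^{-0.15}$. On the class, $u_i=\bar s_k(g_i-\gamma_k-\varepsilon_i/\bar s_k)_+$. Off $A$ the perturbation $|\varepsilon_i|/\bar s_k$ is at most $\delta$, and on $A$ its total is $O(\Delta^{-1.3})$. Since $a_k/\bar s_k\lesssim\Delta^{-0.9}$, this forces $\gamma_k\gtrsim\sqrt{\log\Delta}$. It then gives

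$$\alpha_kF(\gamma_k+\delta)-O(\Delta^{-1.3})\le\frac{a_k}{\bar s_k}\le\alpha_kF(\gamma_k-\delta)+O(\Delta^{-1.3}). \tag{8}$$

Using $\langle g^2\mathbf 1_A\rangle\lesssim|A|^{0.9}$, we also have

$$\frac{\langle u^2\rangle_k}{\bar s_k^2}\ge\alpha_kG(\gamma_k+\delta)-O(\Delta^{-1.26}),\qquad E_k=Q\Big(\big(\gamma_k+1/\bar s_k\big)\big(1-O(\Delta^{-0.8})\big)\Big).$$

Call the class *active* if $\bar s_k>\Delta^{-0.1}$ and $Q(\gamma_k)>\Delta^{-1.2}$. An inactive class has $E_k=O(\Delta^{-1.2})$.

For an active class, $\gamma_k\asymp\sqrt{\log\Delta}$ and the error terms above are negligible. With $r_k=\gamma_k/\bar s_k$, (3) yields

$$a_k\sim\frac{\alpha_kQ(\gamma_k)}{r_k},\qquad\langle u^2\rangle_k\ge(2-o(1))\frac{a_k}{r_k},\qquad E_k\le(1+o(1))Q(\gamma_k)e^{-r_k}.$$

Combining these with (7) and $\|\beta\|^2=a$, we obtain for active classes

$$E_k\le(1+o(1))\frac{a_k}{\alpha_k}\,r_ke^{-r_k},\qquad a\Delta+\sum_{k\text{ active}}\frac{2a_k}{a\,r_k}\le1+o(1). \tag{9}$$

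*General covariances.* With a trained offset, $a_k=a/2$. We use $(x-1)e^{-x}\le e^{-2}$ if one class is active. If both are, we use

$$\Big(1-\frac1x-\frac1y\Big)(xe^{-x}+ye^{-y})\le e^{-2}\qquad(x,y>0).$$

To check this, assume that $x\le y$ and that the first factor is positive, so that $\theta=1/y<1/2$. The first term is

$$((1-\theta)x-1)e^{-x}\le(1-\theta)e^{-1-1/(1-\theta)}\le e^{-2}\frac{1-\theta}{1+\theta}\le e^{-2}\Big(1-\frac{4\theta}3\Big).$$

The second is at most $(y-2)e^{-y}\le\frac43e^{-2}\theta$, because $y(y-2)e^{2-y}<1.18$. Hence (9) gives

$$E\le\frac{1+o(1)}{4e^2\min(\alpha_1,\alpha_2)\Delta}. \tag{10}$$

*Equal covariances.* Here $\bar s_1=\bar s_2$. We may assume that some $E_k>\Delta^{-1.1}$, since otherwise the bounds below are immediate. That class is active, with $Q(\gamma_k)\gtrsim\Delta^{-1.1}$.

Without an offset, $\gamma_1=\gamma_2$ and $a_k/a\sim\alpha_k/\alpha$. With an offset, $a_1=a_2$ and (8) show that the other class is active and that $F(\gamma_1)\asymp F(\gamma_2)$. In both cases $r_1\sim r_2$, so (9) gives $a\Delta\le1+o(1)-(2-o(1))/r_k$. Since $\max_r(r-2)e^{-r}=e^{-3}$,

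$$E_k\le\frac{1+o(1)}{2e^3\alpha_k\Delta}\ \text{ with an offset},\qquad E_k\le\frac{1+o(1)}{e^3\alpha\Delta}\ \text{ without}. \tag{11}$$

Finally, train with an offset and then reset it to zero. Both $\kappa_k/s_k$ are replaced by their average. The Gaussian quantiles of the two bounds in (11) differ by $O(1/\sqrt{\log\Delta})$, so (3) gives

$$E\le\frac{1+o(1)}{2e^3\sqrt{\alpha_1\alpha_2}\,\Delta}. \tag{12}$$

#### 2.2.3. A Spike in One Class

Both of our examples use orthonormal vectors $v_1,v_2$ and a spike of standard deviation $\lambda=\Delta^{3/2}$ along $v_1$ in class $1$. They have $v_2^{\mathsf T}\mu=\sqrt D$ with $D\sim\Delta$, and a parameter $h\asymp\sqrt{\log\Delta}$.

We may assume that $\beta\ne0$, and we rescale $(\beta,\beta_0,u)$ so that $\langle u\rangle=1$. Write

$$g=g(v_1),\quad g'=g(v_2),\quad t=t_1v_1+t_2v_2,\quad X=\lambda t_1,\quad s^2=s_1^2=X^2+t_2^2+\|W(u)\|^2 .$$

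By (7), $N\lesssim s^2$. By (6), $t_2=\sqrt D-\langle ug'\rangle=\sqrt D+O(s^{1/10})$. Therefore

$$s>\Delta^2\ \Rightarrow\ \sqrt D\,|t_2|/s=O(1/\Delta),\qquad\qquad s\le\Delta^2\ \Rightarrow\ t_2\sim\sqrt\Delta. \tag{13}$$

For a member of $\mathcal S$, the rescaled optimality conditions read

$$u_i=\min\{U,\ (u_i+L-z_i^{\mathsf T}\beta-y_i\beta_0)_+\},\qquad\langle u\rangle_1=\langle u\rangle_2=\tfrac12, \tag{14}$$

for some cap $U>0$ and margin level $L>0$.

For the first example, assume by symmetry that $\alpha_1\le\alpha_2$. Fix $\eta\in(0,1)$ and take

$$C_1=I+(\lambda^2-1)v_1v_1^{\mathsf T},\quad C_2=I,\quad\mu=\frac{\lambda h}2v_1+\sqrt D\,v_2,\quad Q(h)=\frac{1-\eta}{2e^2\alpha_1\Delta}.$$

The maximum in (1) lies between $\sqrt D$ and $\sqrt D+h$. By continuity, some $D\sim\Delta$ makes the separation exactly $\Delta$.

Take any member of $\mathcal S$. If $\kappa_2<0$, then $E\ge1/4$. So assume $\kappa_2\ge0$, and note that

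$$\kappa_1=hX+2\sqrt D\,t_2-\kappa_2 .$$

If $s>\Delta^2$, then (13) gives $\kappa_1/s\le h+O(1/\Delta)$.

Suppose that $s\le\Delta^2$. From $t_1=\lambda(h/2-\langle ug\rangle_1)-\langle ug\rangle_2$ and $|X|\le\Delta^2$, we get $\langle ug\rangle_1=h/2+O(1/\Delta)$. With $\gamma=h-2/h$, the Cauchy–Schwarz inequality gives

$$\frac{1-o(1)}h\le\langle u(g-\gamma)_+\rangle_1\le(1+o(1))\sqrt{N\alpha_1G(\gamma)} .$$

By (3), $N\ge(1-o(1))\Delta/(1-\eta)$. Hence $\|\beta\|^2\ge(2+\eta-o(1))\Delta$ by (7).

Support vectors have margin at most $L$, so $L\ge\langle u(z^{\mathsf T}\beta+y\beta_0)\rangle=\|\beta\|^2$. Points with margin below $L$ have $u_i=U\ge N$, so they form a set of mass $O(1/\Delta)$. At least half of class $2$ therefore has margin at least $\|\beta\|^2$. By (4), with $s_2=\|\beta\|$,

$$\kappa_2\ge\|\beta\|^2-O(\|\beta\|)\ge2\sqrt D\,t_2$$

for large $\Delta$. Thus $\kappa_1\le hX\le hs$. In all cases, for every member of $\mathcal S$,

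$$E\ge\tfrac12Q\big(h+O(1/\Delta)\big)=\frac{1-\eta-o(1)}{4e^2\alpha_1\Delta}. \tag{15}$$

#### 2.2.4. A Spike in Both Classes

Keep the notation of Section 2.2.3, without the assumption $\alpha_1\le\alpha_2$, and take

$$C_1=C_2=I+(\lambda^2-1)v_1v_1^{\mathsf T},\qquad\mu=\lambda h\,v_1+\sqrt D\,v_2,\qquad D=\Delta-h^2 .$$

The separation is $\Delta$. With $\zeta=(hX+\sqrt D\,t_2)/s$,

$$E=\tfrac12\big[Q(\zeta+\beta_0/s)+Q(\zeta-\beta_0/s)\big]. \tag{16}$$

This expression decreases in $\zeta$, and it increases in $|\beta_0|/s$ when $\zeta\ge0$. For each family we choose $h$ and prove that

$$\zeta\le h+\frac{1+o(1)}h,\qquad\text{and hence}\qquad E\ge(1-o(1))\frac{Q(h)}e. \tag{17}$$

By (13), this holds when $s>\Delta^2$. In proving (17) we may thus assume $s\le\Delta^2$, in which case

$$t_2\sim\sqrt\Delta,\qquad\langle ug\rangle=h-X/\lambda^2=h+O(1/\Delta). \tag{18}$$

**Nonnegative coefficients.** For $\mathcal P$, set $Q(h)=4/(e^2\alpha\Delta^2)$ and $\gamma=h-2/h$. By (18),

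$$\frac{2-o(1)}h\le\langle u(g-\gamma)_+\rangle\le(1+o(1))\sqrt{N\alpha G(\gamma)} .$$

So $N\ge(1-o(1))\Delta^2/2$, and $\|W(u)\|^2\sim N$. The Cauchy–Schwarz inequality then gives

$$\zeta^2\le h^2+\frac{Dt_2^2}{\|W(u)\|^2}\le h^2+2+o(1),$$

which proves (17).

**Convex losses.** Set $\bar\alpha=\alpha$ for $\mathcal L$ and $\bar\alpha=2\sqrt{\alpha_1\alpha_2}$ for $\mathcal B$, and let $Q(h)=1/(e^2\bar\alpha\Delta)$. Since $\zeta\le h+(1+o(1))\Delta/s$, it suffices to prove

$$s\ge(1-o(1))h\Delta. \tag{19}$$

Assume therefore that $s\le h\Delta$. By (2), the coefficients and the margins have nonpositive covariance within each class. With (4), this gives

$$\|\beta\|^2=\langle u\,z^{\mathsf T}\beta\rangle\le\mu^{\mathsf T}\beta+O(s). \tag{20}$$

The right side is $O(h^2\Delta)$, so $N\lesssim h^2\Delta$ by (7).

Put $\varepsilon'=t_2g'-\varepsilon$. Then, by Lemma 1 and Hölder's inequality,

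$$u_i-z_i^{\mathsf T}\beta+\mu^{\mathsf T}\beta=Xg_i+\varepsilon'_i,\qquad\langle|v\varepsilon'|\rangle\lesssim(|t_2|+\sqrt N)\|v\|_q+N^{1/20}\|v\|_2. \tag{21}$$

Within a class, (2) implies $|u_i-u_j|\le|(u_i-z_i^{\mathsf T}\beta)-(u_j-z_j^{\mathsf T}\beta)|$. There are thus $1$-Lipschitz functions $f_k:\mathbb R\to\mathbb R$ such that

$$u_i=f_k(Xg_i+\varepsilon'_i)\qquad(i\in\mathcal C_k).$$

This limits how fast the coefficients can rise in the tail of $g$.

Let $b_k=0$ for $\mathcal L$, and $b_k=\log(\bar\alpha/(2\alpha_k))$ for $\mathcal B$. In both cases

$$\sum_k\alpha_ke^{b_k}=\bar\alpha,\qquad\sum_kb_k\langle u\rangle_k=0 .$$

Let $T_k=\{i\in\mathcal C_k:g_i>h-(2+b_k)/h\}$, and let $\bar g_k$ be the average of $g$ over $T_k$. Define $v_i=g_i-\bar g_k$ on $T_k$, and $v_i=0$ outside $T_1\cup T_2$. The law of large numbers and (3) give

$$\bar g_k=h-\frac{1+b_k+o(1)}h,\qquad\|v\|_2^2\sim\frac1{h^2\Delta},\qquad\|v\|_q\lesssim\Delta^{-0.95}.$$

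On $\mathcal C_k\setminus T_k$ we have $u_i(g_i-\bar g_k)\le0$. On $T_k$ the $v_i$ sum to zero, so we may subtract the constant $f_k(X\bar g_k)$ from $u_i$. Together with (18), this yields

$$\frac{1+o(1)}h=\sum_k\langle u(g-\bar g_k)\rangle_k\le\langle uv\rangle\le|X|\,\|v\|_2^2+\langle|v\varepsilon'|\rangle .$$

The last term is $O(h\Delta^{-0.45})$ by (21). Hence $|X|\ge(1-o(1))h\Delta$, which proves (19) and (17).

**The offset of the SVM.** Keep the model used for $\mathcal B$, and take any member of $\mathcal S$, with no upper bound on $s$. We show that either $E\ge1/2$ or

$$\frac{|\beta_0|}s\ge\frac{|\log(\alpha_1/\alpha_2)|-o(1)}{2h}. \tag{22}$$

Relations (17), (19) and (20) hold throughout $\mathcal B$. They give $s\gtrsim h\Delta$ and $t_2^2+\|W(u)\|^2+N\lesssim hs$. In particular $|X|\sim s$. If $X<0$, then $\zeta<0$ and $E\ge1/2$. We may thus assume that $X>0$. We may also assume that $|\beta_0|\le X/4$, since otherwise (22) is clear.

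Put $\tilde g=g+\varepsilon'/X$, $\rho=U/X$ and $\gamma_k=(\kappa_k-L)/X$. By (14) and (21),

$$u_i=X\min\{\rho,(\tilde g_i-\gamma_k)_+\}\qquad(i\in\mathcal C_k).$$

Each class has weight $1/2$, supported where $\tilde g_i>\gamma_k$. Therefore

$$\frac{\gamma_1+\gamma_2}2\le\langle u\tilde g\rangle\le h+O\big((hs)^{0.55}/s\big)=h+o(1).$$

As $|\gamma_1-\gamma_2|=2|\beta_0|/X\le1/2$, both $\gamma_k$ are at most $h+1/2$.

Define

$$\psi(x)=\frac{\min(\rho,x_+)}{\min(\rho,1)},\qquad\Psi(\gamma)=\mathbb E\,\psi(g_1-\gamma)=\frac1{\min(\rho,1)}\int_\gamma^{\gamma+\rho}Q .$$

For $\gamma\le h+1$, the monotonicity of $-Q'/Q$ and of $Q/F$ gives

$$\Psi(\gamma)\ge Q(h+2)=\Delta^{-1-o(1)},\qquad0\le-\frac{\Psi'(\gamma)}{\Psi(\gamma)}\le\frac{Q(\gamma)}{F(\gamma)}\le h+2. \tag{23}$$

In each class, the empirical distribution function of $g$ converges uniformly and in $L^1(\mathbb R)$. The class averages of $\psi(g-\gamma)$ therefore converge to $\Psi(\gamma)$, uniformly in $\gamma$ and $\rho$.

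By (21), Lemma 2 applies to $\varepsilon'/X$. Off its exceptional set, replacing $g$ by $\tilde g$ shifts the argument of the monotone function $\psi$ by at most $\Delta^{-1/4}$. The exceptional set contributes $O(\Delta^{-1.4})$, because $|\psi(x)-\psi(x')|\le1+|x-x'|$. By (23),

$$\langle\psi(\tilde g-\gamma_k)\rangle_k\sim\alpha_k\Psi(\gamma_k).$$

The left side is the same for both classes. Using (23) again, $|\log(\alpha_1/\alpha_2)|\le(h+2)|\gamma_1-\gamma_2|+o(1)$. This proves (22).

Substituting (17) and (22) into (16), we obtain for every member of $\mathcal S$

$$E\ge(1-o(1))\frac{Q(h)}e\cosh\Big(\frac12\log\frac{\alpha_1}{\alpha_2}\Big)=(1-o(1))\frac{\alpha_1+\alpha_2}{4e^3\alpha_1\alpha_2\Delta}. \tag{24}$$

#### 2.2.5. The Best Nonnegative Coefficients

Consider any model with $C_1=C_2=C$. The following rule belongs to $\mathcal P$.

> **Algorithm 1.** *Input:* the sample and $\Delta$.
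>
> 1. Hold out $\lfloor n/\log\Delta\rfloor$ observations.
> 2. Let $\mathcal U$ be the set of $u\ge0$ that vanish on the held-out observations and satisfy $\langle u\rangle=1$ and $\|u\|_2^2\le\Delta^3$.
> 3. Among the vectors $\beta=\langle uz\rangle$ with $u\in\mathcal U$, maximize the ratio $\hat\zeta$ of the mean to the standard deviation of the held-out scores $z_j^{\mathsf T}\beta$. Return this $\beta$, with $\beta_0=0$.

When the maximum is positive, the last step amounts to minimizing $\sum_j(1-z_j^{\mathsf T}\beta)^2$ over a convex cone, so it is a convex program.

We first exhibit a good element of $\mathcal U$. Write $\zeta=\mu^{\mathsf T}\beta/\sqrt{\beta^{\mathsf T}C\beta}$. For $\theta>0$, set

$$t=(I+\theta C)^{-1}\mu,\qquad\bar s=\sqrt{t^{\mathsf T}Ct},\qquad h=\theta\bar s .$$

As $\theta$ grows, $h$ moves continuously from $0$ to $\sqrt\Delta$. From $\mu=t+hCt/\bar s$ we get

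$$\mu^{\mathsf T}t=\|t\|^2+h\bar s,\qquad\|t\|\ge\|C^{-1/2}t\|\ge\sqrt\Delta-h .$$

Choose $\gamma$ with $Q(\gamma)/F(\gamma)=h$. On the retained observations, take $u_i$ proportional to $(g_i(t)-\gamma)_+$, with $\langle u\rangle=1$. We have $\mathbb E[\xi_i\mid g_i]=\mu-g_iCt/\bar s$ and $\mathbb E[g_i(g_i-\gamma)_+]=Q(\gamma)$. Hence, as $p\to\infty$,

$$\langle u\xi\rangle\to t,\qquad\|u\|_2^2\to N(h):=\frac{G(\gamma)}{\alpha(1-1/\log\Delta)F(\gamma)^2}.$$

The function $N(h)$ is continuous and bounded near $h=0$. By (3), $N(h)\sim2/(e^2\alpha Q(h))$ for large $h$. Take the smallest $\theta$ at which $N=\Delta^{5/2}$ or $\theta N=\Delta$. Then $u\in\mathcal U$ and $h\lesssim\sqrt{\log\Delta}$.

If $N=\Delta^{5/2}$, then $\bar s\ge hN/\Delta$. So $\zeta\ge h(1-O(\Delta^{-1/2}))$ and $Q(\zeta)=O(\Delta^{-5/2})$.

Otherwise $\bar s=hN/\Delta$. With $r=\Delta^2/N$, (6) gives

$$\zeta^2\ge\frac{\big((\sqrt\Delta-h)^2+h\bar s\big)^2}{\bar s^2+N(1+O(N^{-0.45}))}\ge(h^2+r)\,\frac{1-O(h/\sqrt\Delta)}{1+O(N^{-0.45})}.$$

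If $N\le\Delta$, then $\zeta^2\gtrsim\Delta$ and the error is exponentially small. If $N>\Delta$, then $\zeta^2\ge h^2+(1-o(1))r-o(1)$ and $Q(h)\sim2r/(e^2\alpha\Delta^2)$. Since $Q(\sqrt{h^2+r})\le Q(h)e^{-r/2}$ and $\max_r2re^{-r/2}=4/e$, all cases give

$$Q(\zeta)\le\frac{4+o(1)}{e^3\alpha\Delta^2}. \tag{25}$$

It remains to control the selection step. Condition on the retained observations and let $T=\{C^{1/2}\langle uz\rangle:u\in\mathcal U\}$. Its radius stays bounded as $p\to\infty$, and its component in $V$ has fixed dimension. For the other component, Hölder's inequality gives

$$\mathbb E_\omega\sup_{u\in\mathcal U}|\omega^{\mathsf T}W(u)|\le\Delta^{0.15}\,\mathbb E_\omega\big\|(w_i^{\mathsf T}\omega)_i\big\|_{20}\lesssim\Delta^{0.15}\sqrt p .$$

Apply Gaussian concentration to the held-out mean, and (5) to the centered held-out observations. Uniformly on $\mathcal U$, the empirical mean and standard deviation of the score are within $O(\Delta^{0.15}\sqrt{\log\Delta})$ of their population values.

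The population standard deviation is $\gtrsim\sqrt\Delta$ by (7). Therefore $|\hat\zeta-\zeta|\lesssim(1+|\zeta|)\Delta^{-0.3}$ on $\mathcal U$. The Gaussian quantile of the bound in (25) is $O(\sqrt{\log\Delta})$, so by (3) the output of Algorithm 1 also satisfies (25).

## 3. Main Results

### 3.1. Worst-Case Performance

The first theorem covers the whole model of Section 2.1, including class-dependent spikes.

**Theorem 1.** *Fix $\alpha_1,\alpha_2>0$ and $\eta\in(0,1)$, and let*

$$R=\frac1{4e^2\min(\alpha_1,\alpha_2)\,\Delta}.$$

*There is $\Delta_0=\Delta_0(\alpha_1,\alpha_2,\eta)$ such that the following holds for all $\Delta\ge\Delta_0$, as $p\to\infty$ with $n_k/p\to\alpha_k$.*

1. *There is a model with one spike and separation $\Delta$ on which, with probability tending to one, every member of $\mathcal S$ has $E\ge(1-\eta)R$.*
2. *On every model with separation $\Delta$, with probability tending to one, the hard-margin SVM exists and has $E\le(1+\eta)R$.*

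*Proof.* The first claim is (15), applied with $\eta/2$. The second is (10). ∎

### 3.2. Attainable Improvements

For equal covariances, we obtain the corresponding value for each family.

**Theorem 2.** *Fix $\alpha_1,\alpha_2>0$, $\eta\in(0,1)$ and a row of the table.*

| Family | $R$ | Rule attaining $R$ |
|---|---|---|
| $\mathcal S$: SVM with any $\tau$ | $\dfrac{\alpha_1+\alpha_2}{4e^3\alpha_1\alpha_2\,\Delta}$ | Hard-margin SVM |
| $\mathcal B$: convex nonincreasing losses trained with a free offset, any final threshold | $\dfrac1{2e^3\sqrt{\alpha_1\alpha_2}\,\Delta}$ | Hard-margin SVM, offset reset to zero |
| $\mathcal L$: convex nonincreasing losses, any threshold | $\dfrac1{e^3\alpha\,\Delta}$ | Hard-margin SVM trained without offset |
| $\mathcal P$: nonnegative dual coefficients, any threshold | $\dfrac4{e^3\alpha\,\Delta^2}$ | Algorithm 1, which is given $\Delta$ |

*For all $\Delta\ge\Delta_0(\alpha_1,\alpha_2,\eta)$, the following holds as $p\to\infty$ with $n_k/p\to\alpha_k$.*

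1. *There is a model with $C_1=C_2$, one spike and separation $\Delta$ on which, with probability tending to one, every member of the family has $E\ge(1-\eta)R$.*
2. *On every model with $C_1=C_2$ and separation $\Delta$, with probability tending to one, the listed rule belongs to the family and has $E\le(1+\eta)R$.*

*Proof.* The lower bound for $\mathcal S$ is (24). The other three are (17), with the respective choices of $h$. The upper bounds are (11), (12) and (25). ∎

These lower bounds do not come from a lack of information in the sample. Least squares, whose dual coefficients may be negative, does exponentially better. Its precise asymptotics are known (Mai & Liao, 2019). We need only a simple bound that is uniform over the spikes.

**Proposition 1.** *Let $\beta$ minimize $\frac1n\sum_i(1-z_i^{\mathsf T}\beta)^2+\|\beta\|^2$, and let $\beta_0=0$. There are $c,\Delta_0>0$, depending only on $\alpha$, such that on every model with $C_1=C_2$ and $\Delta\ge\Delta_0$, we have $E\le e^{-c\Delta}$ with probability tending to one.*

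*Proof.* Let $\hat\nu$ and $S$ be the empirical mean and covariance of the $C^{-1/2}z_i$, and put $B=S+C^{-1}$. By the Sherman–Morrison formula, $C^{1/2}\beta$ is a positive multiple of $b=B^{-1}\hat\nu$.

We have $\|B\|\lesssim1$, and we claim that $\lambda_{\min}(B)\gtrsim1$. Let $v$ be a unit vector. If its component in $V^\perp$ has norm at least a small constant $c_0$, then $v^{\mathsf T}C^{-1}v\ge c_0^2$. Otherwise $\|S^{1/2}v\|\ge1/2$, because $\|S\|\lesssim1$ and the compression of $S$ to $V$ tends to the identity.

Since $\|\hat\nu-C^{-1/2}\mu\|\lesssim1$,

$$\frac{\mu^{\mathsf T}\beta}{\sqrt{\beta^{\mathsf T}C\beta}}\ge\frac{b^{\mathsf T}Bb}{\|b\|}-O(1)\gtrsim\sqrt\Delta .\qquad∎$$

### 3.3. Insights and Remarks

#### 3.3.1. The Margin Parameter

The lower bounds hold for all $\tau$ at once. They therefore apply to cross-validation, to the plug-in method of (Mai & Couillet), and to an oracle. Tuning can still help on a particular model, but it cannot improve the worst case.

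In our examples, the coordinate along $v_1$ is large and unreliable, while the coordinate along $v_2$ is smaller and almost error-free. Cancelling the first requires dual coefficients under which $g$ has mean $h$. Signed coefficients can do this while using the whole sample. Nonnegative coefficients must concentrate on a fraction of order $Q(h)$ of it, and the noise of those few observations then enters $\beta$.

This explains the bound for $\mathcal P$, which uses no convexity. It covers the perceptron, as well as gradient descent and stochastic gradient descent started from zero on any nonincreasing loss, with any stopping time. It also covers reweighting, subsampling, and averaging of the resulting vectors. Convexity further limits the slope of the coefficients, which costs another factor of order $\Delta$.

#### 3.3.2. Unequal Class Sizes

Theorem 2 quantifies the room for improvement anticipated in (Mai & Couillet, Section 3.3.2). Start from balanced classes and multiply the size of one class by a fixed factor $K\ge1$. The worst-case error of the tuned SVM is divided by $2K/(K+1)$, which is less than two. Moving the threshold raises this gain to $\sqrt K$, and class-dependent convex losses add nothing to it. Removing the constraint $\sum_iy_ic_i=0$ raises it to $(K+1)/2$.

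When the classes may have different spikes, Theorem 1 shows that the additional observations do not improve the leading worst-case error of the tuned SVM at all.

#### 3.3.3. Scope of the Results

The theorems concern an iterated limit and give no numerical value for $\Delta_0$. The spike in the examples is fixed as $p\to\infty$, but it grows with $\Delta$. Rules with zero offset use the centering of the class means at $\pm\mu$. Methods that whiten the data before training need not belong to $\mathcal P$, so the lower bounds do not apply to them.

## 4. Conclusion

On well-separated spiked Gaussian mixtures, the worst-case error of the optimally tuned SVM is of order $1/\Delta$, and the hard-margin SVM already attains its leading constant. For equal covariances, changing the threshold or the convex monotone loss affects only that constant, and arbitrary nonnegative dual coefficients reach only $1/\Delta^2$. For linear rules built from the training vectors, a uniformly exponential error therefore requires that some observations receive negative coefficients.

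## References

Buna, A., Liu, S. X., and Rebeschini, P. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.

Cao, Y., Gu, Q., and Belkin, M. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. In *NeurIPS*, 2021.

Chatterji, N. S. and Long, P. M. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *Journal of Machine Learning Research*, 22, 2021.

Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. Why does throwing away data improve worst-group error? In *ICML*, 2023.

Efron, B. The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association*, 70:892–898, 1975.

Grønlund, A., Kamma, L., and Larsen, K. G. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

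Hanneke, S. and Kontorovich, A. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

Huang, H. Asymptotic behavior of support vector machine for spiked population model. *Journal of Machine Learning Research*, 18(45):1–21, 2017.

Kammoun, A. and Alouini, M.-S. On the precise error analysis of support vector machines. *IEEE Open Journal of Signal Processing*, 2, 2021.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer, 2017.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and Zdeborová, L. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. In *NeurIPS*, 2021.

Mai, X. and Couillet, R. Statistical analysis and improvement of large dimensional SVM. Manuscript.

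Mai, X. and Liao, Z. High dimensional classification via regularized and unregularized empirical risk minimization: precise error and optimal loss. arXiv:1905.13742, 2019.

Nagarajan, V., Andreassen, A., and Neyshabur, B. Understanding the failure modes of out-of-distribution generalization. In *ICLR*, 2021.

Nakayama, Y. Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173, 2026.

Puli, A., Zhang, L., Wald, Y., and Ranganath, R. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553, 2023.

Shamir, O. The implicit bias of benign overfitting. In *COLT*, 2022.

Vapnik, V. *Statistical Learning Theory*. Wiley, 1998.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
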